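\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fz}{f_{\mathbf{z}}}

\title{An Elementary Proof of the Learning Rate for Correntropy based Regression with Mixture of Symmetric Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Correntropy based regression can recover a regression function from noise that has no mean. Feng and Ying quantified this for mixtures of symmetric stable noise: over a hypothesis space with entropy exponent $0<s<2$, the squared error is of order $n^{-2/(2+s)}$ with exponential confidence. Their proof imports a uniform concentration inequality from the theory of local Rademacher complexities. In this study, we prove the theorem from first principles in about two pages. The main observation is that a polynomial entropy bound keeps its form when a set is translated and doubled. One covering and one use of the Cauchy--Schwarz inequality then show that the best constant $C$ in the required exponential moment bound satisfies $C\le 7+qC$ with $q<1$. This replaces concentration of suprema, the contraction principle, peeling, and the entropy integral. The resulting bound has explicit constants, and the confidence level $1-\delta$ enters only through an additive term of order $\log(1/\delta)/n$.
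\end{abstract}

\section{Introduction and Motivation}\label{sec:intro}
Correntropy \cite{liu} measures how close two random variables are by averaging a Gaussian kernel of their difference. A large difference has almost no influence on this average, which makes the criterion attractive for regression with outliers or heavy tails. Feng and Ying \cite{fengying} supported this with a fast learning rate that requires no moment of the noise. The present study gives a simpler proof of their result. We begin with the estimator and the known ways of analyzing it.

\subsection{Formulating the Regression Problem}
Let $\cX\subset\R^d$ be compact, and let $\mathbf{z}=(z_i)_{i=1}^n$, $z_i=(x_i,y_i)$, consist of independent copies of a pair $(X,Y)\in\cX\times\R$ with
\[
Y=f^\star(X)+\varepsilon .
\]
Fix a scale $\sigma>0$ and a compact set $\cH\subset C(\cX)$. Maximum correntropy criterion based regression (MCCR) estimates $f^\star$ by a measurable choice of
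\begin{equation}\label{eq:mccr}
\fz\in\arg\min_{f\in\cH}\sum_{i=1}^n\ell_\sigma(y_i-f(x_i)),
\qquad \ell_\sigma(t)=\sigma^2\bigl(1-e^{-t^2/\sigma^2}\bigr).
\end{equation}
The loss is not convex, and $\cH$ need not be convex or star-shaped.

\subsection{MCCR and Fast Rates in Statistical Learning}
MCCR was studied as a method of mean regression for $\sigma\to\infty$ in \cite{feng2015}, and as a method of modal regression for $\sigma\to0$ in \cite{fengmodal}. For fixed $\sigma$ and mixtures of symmetric stable noise, \cite[Theorem 1]{fengying} compares the excess risk with the squared $L^2$ error, by a Fourier argument that originates in \cite{fan}. The main result, \cite[Theorem 2]{fengying}, turns this comparison into the rate $n^{-2/(2+s)}$. Most of the work lies in this second step, for which two general approaches are available.
\begin{itemize}
\item \emph{Local Rademacher complexities.} The proof in \cite{fengying} quotes a uniform concentration inequality of Wu, Ying and Zhou \cite{wu}. Inequalities of this kind combine Talagrand's concentration inequality, peeling, symmetrization, contraction, Dudley's entropy integral \cite{dudley}, and a fixed point computation. See \cite{bbm} for the theory and \cite{laan} for a recent account.
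\item \emph{Offset Rademacher complexities.} Rakhlin and Sridharan \cite{rs} and Liang, Rakhlin and Sridharan \cite{lrs} localize by subtracting a quadratic term from the Rademacher process, and bound the resulting supremum by chaining. Vijaykumar \cite{vijaykumar} treats a range of convex losses through exponential moments, again using chaining for his general entropy bound. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{krv}, following Lecu\'e and Rigollet \cite{lr}, also symmetrize an exponential moment. They reduce it to the expected offset complexity by contraction and an exponential Efron--Stein inequality, after which that expectation remains to be estimated.
\end{itemize}
The second group of works is the closest to this one. We take from it both the quadratic offset and the symmetrization of an exponential moment.

\subsection{Motivation and Contribution}
Two tasks account for the length of a complete proof along either route.
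\medskip

\noindent\textbf{Problem I: Obtaining the exponent $2/(2+s)$.} Replacing $\cH$ by a net and bounding the remainder deterministically gives only $n^{-1/(1+s)}$. The usual remedy is to construct a sequence of nets, control the increments between them, and combine this with a localization argument.
\medskip

\noindent\textbf{Problem II: Obtaining a tail bound in the population norm.} Covering numbers refer to the empirical norm, while the curvature of the risk refers to the population norm. Comparing the two norms and proving concentration usually require further estimates.
\medskip

\noindent We handle these tasks as follows.
\begin{itemize}
\item For Problem I, we use a single net and observe that the remainder, once doubled, is another instance of the quantity being estimated. It is therefore absorbed into the best constant (Lemma~\ref{lem:main}). Estimates of this type are known from chaining, but we have not seen this proof elsewhere.
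\item For Problem II, we incorporate a quadratic correction into the loss before symmetrizing. One Lipschitz estimate then provides both the covering numbers and the offset, and Lemma~\ref{lem:main} directly bounds an exponential moment of the population error.
\end{itemize}
We also prove the risk comparison, so no result of \cite{fengying} is assumed. Beyond calculus, the proofs use only Fubini's theorem, the Gaussian characteristic function, and the inequalities of Jensen, Cauchy--Schwarz and Markov.

Section~\ref{sec:noise} recalls the noise model. Section~\ref{sec:main} contains the two theorems, their proofs, and comments on the method and the statement. Section~\ref{sec:conclusion} concludes.

\section{Mixture of Symmetric Stable Distributions}\label{sec:noise}
The noise distributions are most easily described by their characteristic functions; see \cite{st} for background.

\begin{definition}[Mixture of Symmetric Stable Distributions]
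A distribution on $\R$ is a mixture of symmetric stable distributions centered at $0$ if its characteristic function is
\begin{equation}\label{eq:mixture}
\phi(t)=\sum_{j=1}^K\lambda_j e^{-\gamma_j|t|^{\alpha_j}},
\qquad \lambda_j>0,\quad \sum_{j=1}^K\lambda_j=1,\quad \gamma_j>0,\quad 0<\alpha_j\le2 .
\end{equation}
\end{definition}

A component is Gaussian when $\alpha_j=2$ and Cauchy when $\alpha_j=1$. The family thus contains the common outlier models in which Gaussian background noise is contaminated by a wider Gaussian or a Cauchy distribution. What matters below is that $\phi$ is real and positive.

\section{MCCR with Mixture of Symmetric Stable Noise}\label{sec:main}
After fixing the assumptions, we compare the excess risk with the squared error and then derive the learning rate.

\subsection{Notations and Assumptions}
Write $\mathcal{E}^\sigma(f)=\E\,\ell_\sigma(Y-f(X))$ and $\|f\|_\rho^2=\E f(X)^2$. The Euclidean norm and inner product on $\R^n$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. As in \cite{fengying}, we suppose that $f^\star\in\cH$ and that $\|f\|_\infty\le M$ for all $f\in\cH$, where $M>0$. All suprema over $\cH$ below can be taken over a countable dense subset and are therefore measurable.

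\begin{assumption}[Noise]\label{as:noise}
The characteristic function $\phi_x$ of $\varepsilon$ given $X=x$ has the form \eqref{eq:mixture}. The parameters $\gamma_j,\alpha_j$ may depend on $x$, provided that $\Gamma:=\sup_x\gamma_1(x)<\infty$.
\end{assumption}

The proof in \cite{fengying} takes these parameters to be independent of $x$, in which case the proviso is automatic. Since $|t|^{\alpha_1}\le1+t^2$, Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:positive}
0<\psi(t):=\lambda_1e^{-\Gamma(1+t^2)}\le\phi_x(t)\le1,\qquad x\in\cX,\ t\in\R .
\end{equation}

\begin{definition}[Covering Numbers]
For $V\subset\R^n$, let $N(V,r)$ be the least number of closed Euclidean balls of radius $r$ that cover $V$. Let $\mathcal{N}_2(\cH,\eta)$ be the least $k$ such that, for every $m$ and all $t_1,\dots,t_m\in\cX$, the set $\cH$ contains an $\eta$-net of at most $k$ elements for the seminorm $(\frac1m\sum_{i=1}^m f(t_i)^2)^{1/2}$.
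\end{definition}

\begin{assumption}[Complexity]\label{as:complexity}
For some $0<s<2$ and $c\ge1$, we have $\log\mathcal{N}_2(\cH,\eta)\le c\eta^{-s}$ for all $\eta>0$.
\end{assumption}

Requiring $c\ge1$ loses nothing, as $c$ can always be increased.

\subsection{Unbiasedness of MCCR}
The first result is \cite[Theorem 1]{fengying}. We keep the Fourier idea of \cite{fan,fengying} and read both inequalities from one identity.

\begin{theorem}\label{thm:unbiased}
Under Assumption~\ref{as:noise}, there is a constant $\kappa\in(0,1)$, given in \eqref{eq:kappa}, such that
\[
\kappa\|f-f^\star\|_\rho^2\le\mathcal{E}^\sigma(f)-\mathcal{E}^\sigma(f^\star)\le\|f-f^\star\|_\rho^2,\qquad f\in\cH .
\]
In particular, $f^\star$ minimizes $\mathcal{E}^\sigma$ over $\cH$, uniquely up to null sets.
\end{theorem}

\begin{proof}
Let $\omega$ be a centered Gaussian variable with variance $2/\sigma^2$, so that $\ell_\sigma(t)=\sigma^2\E_\omega[1-\cos\omega t]$. Since $\phi_x$ is real, $\E[\cos(t(\varepsilon-u))\mid X=x]=\phi_x(t)\cos tu$ for all $t,u\in\R$. Hence
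\[
\E[\ell_\sigma(\varepsilon-u)-\ell_\sigma(\varepsilon)\mid X=x]=\sigma^2\,\E_\omega\bigl[\phi_x(\omega)(1-\cos\omega u)\bigr].
\]
We have $0\le1-\cos t\le t^2/2$ for all $t$, and $1-\cos t\ge t^2/2-t^4/24\ge t^2/3$ for $|t|\le2$. By \eqref{eq:positive}, the right-hand side therefore lies between $\kappa u^2$ and $u^2$ whenever $|u|\le2M$, where
\begin{equation}\label{eq:kappa}
\kappa=\frac{\sigma^2}{3}\,\E_\omega\bigl[\omega^2\psi(\omega)\mathbf{1}_{\{|\omega|\le1/M\}}\bigr]\in(0,2/3].
\end{equation}
Take $u=f(x)-f^\star(x)$ and integrate over $x$.
\end{proof}

\subsection{Performance of MCCR}
We now come to the main theorem. Put $C_s=7\big/\bigl(1-2^{(s-2)/(s+2)}\bigr)$.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:noise} and \ref{as:complexity} hold, and let $\fz$ be given by \eqref{eq:mccr}. For every $n\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
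\|\fz-f^\star\|_\rho^2\le\frac{36(1+\sigma+2M)^2}{\kappa^2}\left(c\,C_s\,n^{-\frac{2}{2+s}}+\frac{\log(1/\delta)}{n}\right).
\end{equation}
\end{theorem}

For any fixed $\delta_0<1$ and all $\delta\le\delta_0$, the bracket is at most
\[
\Bigl(1+\frac{c\,C_s}{\log(1/\delta_0)}\Bigr)\log(1/\delta)\,n^{-\frac{2}{2+s}},
\]
which is the bound of \cite[Theorem 2]{fengying}. That product form cannot hold with a uniform constant as $\delta\to1$; see Section~\ref{sec:comments}.

The proof rests on one lemma about subsets of $\R^n$. For $\xi\in\{-1,1\}^n$ and nonempty $V\subset\R^n$, define
\[
Q_\xi(v)=\langle\xi,v\rangle-2|v|^2,\qquad W(V)=\E_\xi\sup_{v\in V}e^{Q_\xi(v)},
\]
where $\E_\xi$ is the average over all sign vectors.

\begin{lemma}\label{lem:main}
Let $0<s<2$ and $A\ge1$. If $\log N(V,r)\le Ar^{-s}$ for all $r>0$, then $\log W(V)\le C_sA^{2/(2+s)}$.
\end{lemma}

\begin{proof}
Fix $n$ and $s$, and put $p=2/(2+s)$. Let $C$ be the supremum of $A^{-p}\log W(V)$ over all pairs $(V,A)$ that satisfy the hypothesis. It is finite, because $Q_\xi\le n/8$ and $A\ge1$.

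Take such a pair, and let $S$ be the set of centers of a smallest cover of $V$ by balls of radius $r=A^{1/(2+s)}$. Then $r^2=A^p$ and $\log\#S\le A^p$. If $|v-w|\le r$, then
\begin{equation}\label{eq:split}
Q_\xi(v)\le6r^2+\bigl(\langle\xi,w\rangle-|w|^2\bigr)+\tfrac12Q_\xi\bigl(2(v-w)\bigr),
\end{equation}
since the linear terms on the two sides agree and $|w|^2+4|v-w|^2\le2|v|^2+6r^2$. Exponentiate, take the supremum over $v$, and bound the maximum over $w\in S$ by a sum. The Cauchy--Schwarz inequality gives
\[
W(V)\le e^{6r^2}\sum_{w\in S}\Bigl(\E_\xi\,e^{2\langle\xi,w\rangle-2|w|^2}\Bigr)^{1/2}\,W\bigl(2(V-w)\bigr)^{1/2}.
\]
In each summand the first factor is at most $1$, because $\E_\xi e^{2\langle\xi,w\rangle}=\prod_i\cosh(2w_i)\le e^{2|w|^2}$. For the second factor, $N(2(V-w),t)=N(V,t/2)$ for all $t>0$, so the pair $(2(V-w),2^sA)$ also satisfies the hypothesis. By the definition of $C$,
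\[
\log W(V)\le7A^p+\tfrac12C\,(2^sA)^p .
\]
Dividing by $A^p$ and taking the supremum over $(V,A)$, we obtain
\begin{equation}\label{eq:absorb}
C\le7+2^{\frac{s-2}{s+2}}\,C .
\end{equation}
Since $s<2$ and $C$ is finite, $C\le C_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $a=\kappa/3$, $L=1+\sigma+2M$ and $\tau=a/(4L^2)$. For $f\in\cH$ and $z=(x,y)$, let
\[
u_f=f-f^\star,\qquad g_f(z)=\ell_\sigma(y-f(x))-\ell_\sigma(y-f^\star(x)),\qquad h_f(z)=g_f(z)-a\,u_f(x)^2 .
\]
Let $\mathbf{z}'=(z_i')_{i=1}^n$ be an independent copy of $\mathbf{z}$, and set
\[
v_f=\tau\bigl(h_f(z_i')-h_f(z_i)\bigr)_{i=1}^n,\qquad V=\{v_f:f\in\cH\}\subset\R^n .
\]
Since $|\ell_\sigma'|\le\sigma$, $|u_f|\le2M$ and $a\le1/2$, we have $|h_f(z)-h_{\tilde f}(z)|\le L|f(x)-\tilde f(x)|$ for $f,\tilde f\in\cH$. As $2\tau^2L^2=\tau a/2$, it follows that
\begin{equation}\label{eq:lip}
|v_f-v_{\tilde f}|^2\le\frac{\tau a}{2}\sum_{i=1}^n\Bigl[(f-\tilde f)(x_i)^2+(f-\tilde f)(x_i')^2\Bigr].
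\end{equation}

We use \eqref{eq:lip} twice. First, since $\tau a\le1$, it shows that an $\eta$-net of $\cH$ on the $2n$ points $x_i,x_i'$ yields a cover of $V$ by balls of radius $\sqrt n\,\eta$. Thus Lemma~\ref{lem:main} applies with $A=cn^{s/2}$, and for all $\mathbf{z},\mathbf{z}'$,
\begin{equation}\label{eq:W}
\log W(V)\le c\,C_s\,n^{\frac{s}{2+s}} .
\end{equation}
Second, take $\tilde f=f^\star$ in \eqref{eq:lip}, noting that $v_{f^\star}=0$. With $\mathbf{1}=(1,\dots,1)$, this gives
\[
Q_{\mathbf 1}(v_f)\ge\tau\sum_{i=1}^n\Bigl[g_f(z_i')-2a\,u_f(x_i')^2-g_f(z_i)\Bigr].
\]
Choose $f=\fz$, which does not depend on $\mathbf{z}'$. Then $\sum_ig_f(z_i)\le0$ by \eqref{eq:mccr}, and $\E_{\mathbf{z}'}g_f(z_i')\ge3a\|u_f\|_\rho^2$ by Theorem~\ref{thm:unbiased}. Hence $\E_{\mathbf{z}'}Q_{\mathbf 1}(v_{\fz})\ge\tau an\|\fz-f^\star\|_\rho^2$, and Jensen's inequality yields
\begin{equation}\label{eq:jensen}
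\E\exp\bigl(\tau an\|\fz-f^\star\|_\rho^2\bigr)\le\E\sup_{f\in\cH}e^{Q_{\mathbf 1}(v_f)} .
\end{equation}

For a fixed sign vector $\xi$, exchange $z_i$ and $z_i'$ whenever $\xi_i=-1$. This preserves the law of $(\mathbf{z},\mathbf{z}')$ and turns $Q_{\mathbf 1}(v_f)$ into $Q_\xi(v_f)$ for every $f$. Averaging over $\xi$, we see that the right-hand side of \eqref{eq:jensen} equals $\E\,W(V)$. By \eqref{eq:W} and Markov's inequality, with probability at least $1-\delta$,
\[
\tau an\|\fz-f^\star\|_\rho^2\le c\,C_s\,n^{\frac{s}{2+s}}+\log(1/\delta).
\]
Since $\tau a=\kappa^2/(36L^2)$, this is \eqref{eq:rate}.
\end{proof}

\begin{remark}
The proof uses the noise only through \eqref{eq:positive}, and the estimator only through $\sum_ig_{\fz}(z_i)\le0$. Theorem~\ref{thm:rate} therefore holds for every $\cH$-valued estimator whose empirical risk is at most that of $f^\star$. It also holds for any noise that is independent of $X$ and has a positive characteristic function $\psi$, such as Laplace noise.
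\end{remark}

\subsection{Comments on the Proof and the Statement}\label{sec:comments}
Our first comment concerns the origins of Lemma~\ref{lem:main}. The quantity $W$ is a Rademacher analogue of the Wills functional, whose connection with Gaussian processes was developed by Vitale \cite{vitale}. Splitting that functional over a cover is a known device; see \cite{mourtada} and \cite{dgz}, the latter of which traces it to Vitale. In those works each piece is estimated by a local Gaussian width. Inequality \eqref{eq:split} instead estimates each piece by $W$ itself, so that no second complexity measure has to be bounded. The absorption in \eqref{eq:absorb} is in the spirit of the net bound for an operator norm \cite[Section 4.4]{vershynin} and of induction on scales. Iterating it would visit finer and finer scales, as chaining does; compare the exponential chaining inequality in \cite{golubev}. Passing to the best constant makes this iteration unnecessary.

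Our second comment concerns two conventions that are implicit in \cite[Theorem 2]{fengying}: $\delta$ stays away from $1$, and the noise parameters are controlled uniformly in $x$. The following examples, which play no part in the proof, show that the statement is false if either convention is dropped.

\medskip
\noindent\emph{The range of $\delta$.} Fix $n$. Let $X$ be uniform on $n+1$ points, $f^\star=0$, $\cH=\{0\}\cup\{f:\|f\|_\infty=1\}$, and let the noise be standard Gaussian. Both assumptions hold. Some point is not sampled, so the restrictions of $\cH$ to the sampled points fill a whole cube. The zero function can thus be a minimizer only if $\sum_{i:x_i=x_1}\ell_\sigma'(y_i)=0$, which has probability zero. Hence $\|\fz-f^\star\|_\rho^2\ge1/(n+1)$ almost surely, whereas $\log(1/\delta)\to0$ as $\delta\to1$.

\medskip
\noindent\emph{Uniformity in $x$.} Let $\cX=\{0\}\cup\{2^{-k}:k\ge1\}$, $\mathbb{P}(X=x)=x$, $f^\star(x)=x$, and $\cH=\{f:|f(x)|=x\text{ for all }x\}$. Then $\mathcal{N}_2(\cH,\eta)\le\max\{1,2/\eta\}$. Let the noise at $x>0$ be centered Gaussian with variance $e^{2/x}$. Take $x=2^{-k}$ and $n=\lceil e^{1/x}\rceil$, and let $k\to\infty$. The point $x$ is sampled with probability tending to $1$. If the responses there had mean $0$, the two signs of $\fz(x)$ would then be equally likely. Moving that mean from $0$ to $x$ changes the law of the sample by a Kullback--Leibler divergence of $nx^3e^{-2/x}/2\to0$. By Pinsker's inequality, $\mathbb{P}(\fz(x)=-x)\to1/2$. On this event $\|\fz-f^\star\|_\rho^2\ge4x^3\ge4(\log n)^{-3}$, which excludes every polynomial rate.

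\section{Conclusion}\label{sec:conclusion}
We have given a self-contained proof of the learning rate of Feng and Ying for MCCR with mixture of symmetric stable noise. A cosine identity provides the curvature of the risk. An exchange of two samples reduces the estimation error to a functional of a subset of $\R^n$, and a single covering bounds that functional in terms of itself. The hypothesis $s<2$ is used only at the last of these steps, where it makes the coefficient in \eqref{eq:absorb} smaller than one.

\end{document}
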